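# Sharp constants in a coderivative criterion for error bounds of convex set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study error bounds for the lower level set $[F\preceq_l A]$ of a set-valued map $F$ between Banach spaces at a compact set $A$. The ordering cone has nonempty interior. The map has a closed convex graph and a closed domain, and it is cone-bounded, cone-upper semicontinuous and cone-compact-valued. Let $\nu$ be the smaller of the dimension of the domain space and the number of points needed to generate $A$ up to convexification and the order. If $\nu$ is finite and Ha's subdifferential of $F$ stays at distance at least $\tau>0$ from the origin outside the level set, then a global error bound holds with modulus $\tau/\nu$. The factor $1/\nu$ is best possible in every image space of dimension at least two. If $\nu$ is infinite, the global error bound may fail. We also find the critical radius of a neighborhood of a nonempty level set on which it suffices to check the hypothesis.

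**Keywords** Set-valued map · slope · coderivative · error bound · set optimization · Helly's theorem

## 1 Introduction

In Kuroiwa's set approach [11], the values of a map $F:X\rightrightarrows Y$ are compared as whole sets, by means of a cone $K\subset Y$. The counterpart of a scalar inequality is then the inclusion $A\subseteq F(x)+K$, whose solutions form the lower level set $L=[F\preceq_l A]$. An error bound estimates the distance $d(x;L)$ by a scalar residual $g_A(x)$.

For a proper convex lower semicontinuous function, the best modulus in a global error bound is the infimum of the norms of the subgradients outside the level set [1]. Coderivative criteria in set optimization were derived from scalar results of this kind by Ha [7]; see [9] for recent related work in vector optimization. In [8], Ha introduced a slope $|\nabla F|$ adapted to the set approach and a subdifferential $\partial F$, which is a union of values of the coderivative. Put
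$$\sigma_A:=\inf_{x\notin L}\frac{g_A(x)}{d(x;L)},\qquad \tau_A:=\inf_{x\notin L}d(0;\partial F(x)).$$
The proof of [8, Theorem 5] gives $\sigma_A\ge\inf_{x\notin L}|\nabla F|(x)$. For convex maps, [8, Theorem 2] states that
$$\xi\, d(0;\partial F(x))\le|\nabla F|(x)\le d(0;\partial F(x)),\tag{1}$$
where $\xi\in(0,1]$ depends only on $Y$ and $K$. Together these would give $\sigma_A\ge\xi\tau_A$, and one may ask how far the constant can be improved.

The left inequality in (1) is in fact false for every positive constant (Example 1). One can pass to convex hulls of coderivatives, as in the Fermat rule of Bouza, Quintana, Tammer and Tuan [3]. However, keeping a convex hull away from the origin is a stronger requirement, and it couples different points of $F(x)$. We determine what the uncoupled condition $\tau_A>0$ implies.

Let $n=\dim X$, let $N(A)$ be the least number of points of $A$ whose convex hull $P$ satisfies $A\subseteq P+K$, and let $\nu=\min\{n,N(A)\}$. For a compact set $A$ and the convex maps specified in Definition 1, we prove the following.

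- If $\nu<\infty$ and $\tau_A>0$, then $\sigma_A\ge\tau_A/\nu$ (Theorem 1). No Slater condition is assumed.
- For every $A$ with $\nu<\infty$, the best constant lies between $1/\nu$ and $1/(\xi\nu)$. If $\dim Y\ge2$, the best constant valid for all $A$ with a given finite $N(A)$ is exactly $1/\nu$. If $\nu=\infty$, some map has $\tau_A\ge1$ and $\sigma_A=0$ (Theorem 2).
- Suppose that $L\ne\emptyset$ and that $d(0;\partial F(x))\ge\theta$ is known only for $0<d(x;L)<r$. There is an explicit number $\omega_n(A)$ such that this bound extends to all $x\notin L$ if $r\theta>\omega_n(A)$. If $r\theta<\omega_n(A)$, even local Hölder error bounds may fail (Theorems 3 and 4).

The case $N(A)=1$ of Theorem 1 follows from the scalarization method of [7] and is not claimed as new. The dimension and the number of vertices also occur in the finite vectorization results of Eichfelder, Quintana and Rocktäschel [5], which concern optimal solutions rather than error bounds.

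Section 2 fixes the notation, and Section 3 describes $g_A$ and $\partial F$ by linear scalarization. The best constant is studied in Section 4 and the critical radius in Section 5.

## 2 Preliminaries

Throughout, $X$ and $Y$ are nonzero real Banach spaces and $n:=\dim X\in\{1,2,\dots,\infty\}$. The cone $K\subset Y$ is closed, convex and pointed, with nonempty interior and dual cone $K^*$. We write $\mathbb B$ for a closed unit ball and put $\inf\emptyset=+\infty$. The relations $A_1\preceq_lA_2$ and $A_1\prec_lA_2$ mean $A_2\subseteq A_1+K$ and $A_2\subseteq A_1+\operatorname{int}K$, respectively.

The Hiriart-Urruty signed distance [10]
$$\Delta(y):=d(y;-K)-d(y;Y\setminus(-K))$$
is sublinear and 1-Lipschitz, and $[\Delta\le0]=-K$. The set $B:=\partial\Delta(0)$ is a weak* compact convex subset of $K^*\cap\mathbb B$, and
$$\Delta(y)=\max_{b\in B}\langle b,y\rangle .$$
Since $K$ is pointed, $B$ separates the points of $Y$. We fix $e\in\operatorname{int}K$ with $d(e;Y\setminus K)=1$, that is, $\min_{b\in B}\langle b,e\rangle=1$. The constant $\xi$ in (1) is the supremum of $1/\Delta(e)$ over all such $e$.

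A set is *$K$-compact* if each of its covers by sets $U+K$, with $U$ open, has a finite subcover. A map $F$ is *$K$-bounded* if $F(X)\subseteq M+K$ for some bounded $M$. It is *$K$-u.s.c.* if, for each $x\in\operatorname{dom}F$ and $\epsilon>0$, we have $F(u)\subseteq F(x)+\epsilon\mathbb B+K$ for all $u$ near $x$.

**Definition 1** A map $F:X\rightrightarrows Y$ is *admissible* if it has a closed convex graph and a nonempty closed domain, and is $K$-bounded, $K$-u.s.c. and $K$-compact-valued.

Every map with a nonempty compact convex graph is admissible. From now on, **$F$ is admissible and $A\subset Y$ is nonempty and compact**. We put
$$C:=\overline{\operatorname{conv}}A,\qquad \alpha(b):=\min_{a\in A}\langle b,a\rangle,\qquad L:=\{x\mid F(x)\preceq_lA\}.$$
The set $C$ is compact. The residual functions are
$$g_a(x):=\inf_{y\in F(x)}\Delta(y-a),\qquad g_A(x):=\sup_{a\in A}g_a(x),$$
and $L=[g_A\le0]$ by [8, Proposition 16]. The numbers $\sigma_A$ (for $L\ne\emptyset$), $\tau_A$, $N(A)$ and $\nu$ are as in Section 1, with $N(A)=\infty$ if no finite set of points suffices.

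For $(x,y)\in\operatorname{gr}F$, the coderivative is given by
$$x^*\in D^*F(x,y)(b)\iff\langle x^*,u-x\rangle\le\langle b,v-y\rangle\quad\forall(u,v)\in\operatorname{gr}F.$$

**Definition 2** (see [8]) The *subdifferential* $\partial F(x)$ is the union of the sets $D^*F(x,y)(b)$, where $z\in F(x)$, the point $y$ minimizes $\Delta(\cdot-z)$ on $F(x)$, and $b\in\partial\Delta(y-z)$.

The *slope* $|\nabla F|(x)$ is zero if $x$ is a local weak $\preceq_l$-minimizer, that is, if $F(u)\not\prec_lF(x)$ for all $u$ near $x$. Otherwise it equals $\limsup_{u\to x}(-g_{F(x)}(u))/\|u-x\|$.

We use three classical results.

*Minimax theorem* [13]. Let $U$ be convex and $V$ compact and convex, both in Hausdorff topological vector spaces. If $\Phi:U\times V\to\mathbb R$ is convex l.s.c. in $u$ and concave u.s.c. in $v$, then $\inf_U\max_V\Phi=\max_V\inf_U\Phi$.

*Helly's theorem.* A family of closed convex sets in $\mathbb R^n$, one of which is compact, has a common point if every subfamily of at most $n+1$ sets has one.

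The third is Ekeland's principle [6] combined with the convex sum rule.

**Lemma 1** *Let $h$ be proper, convex, l.s.c. and bounded below on $X$. For $x\in\operatorname{dom}h$ and $\rho>0$ there are $u\in X$ and $u^*\in\partial h(u)$ with*
$$h(u)+\rho\|u-x\|\le h(x),\qquad\|u^*\|\le\rho .$$

## 3 Scalar descriptions of the residual and of the subdifferential

For $b\in B$, let
$$\varphi_b(x):=\inf_{y\in F(x)}\langle b,y\rangle,\qquad f_b:=\varphi_b-\alpha(b).$$
By admissibility, $\varphi_b$ is convex, l.s.c. and bounded below, and its domain is $\operatorname{dom}F$.

For $x\in\operatorname{dom}F$, the infimum is attained by $K$-compactness. Moreover, for each $\epsilon>0$ there is a finite $M\subseteq F(x)$ with $F(x)\subseteq M+\epsilon\mathbb B+K$. Hence the concave function $b\mapsto\varphi_b(x)$ is weak* continuous on $B$. The same holds for $\alpha$.

**Proposition 1** *Let $x\in\operatorname{dom}F$ and $a\in Y$. Then*

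*(i) $g_a(x)=\max_{b\in B}(\varphi_b(x)-\langle b,a\rangle)$ and $g_A(x)=\max_{b\in B}f_b(x)$;*

*(ii) $\partial F(x)=\bigcup_{b\in B}\partial\varphi_b(x)$;*

*(iii) $\partial g_a(x)\subseteq\partial F(x)$.*

*Proof* (i) Apply the minimax theorem on $F(x)\times B$, and then take the supremum over $a\in A$.

(ii) We have $x^*\in D^*F(x,y)(b)$ iff $\langle b,y\rangle=\varphi_b(x)$ and $x^*\in\partial\varphi_b(x)$. All subgradients of $\Delta$ lie in $B$, which gives "$\subseteq$". Conversely, let $y$ minimize $b\in B$ on $F(x)$. Then $\Delta(v-y)\ge\langle b,v-y\rangle\ge0$ for $v\in F(x)$, so we may take $z=y$ in Definition 2.

(iii) Let $x^*\in\partial g_a(x)$. By (i) and the minimax theorem on $\operatorname{dom}F\times B$, there is $b\in B$ such that, for all $u$,
$$\varphi_b(u)-\langle b,a\rangle-\langle x^*,u-x\rangle\ge g_a(x)\ge\varphi_b(x)-\langle b,a\rangle .$$
Thus $x^*\in\partial\varphi_b(x)$. □

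In particular, $g_a$ and $g_A$ are convex, l.s.c. and bounded below, and $L$ is closed and convex.

*Example 1* Let $X=Y=\mathbb R^2$ be Euclidean, $K=\mathbb R^2_+$ and $A=\{(2,2)\}$. Consider the segments
$$P_0=[(6,0),(0,6)],\quad P_1=[(5,-1),(2,2)],\quad P_2=[(-1,5),(2,2)].$$
On the triangle $x_1,x_2\ge0$, $x_1+x_2\le1$, define
$$F(x)=(1-x_1-x_2)P_0+x_1P_1+x_2P_2,$$
and let $F$ be empty-valued elsewhere. The side $x_1+x_2=1$ lies in $L$, while $0\notin L$.

Each $b\in B$ attains its minimum on $P_0$ at an endpoint. That endpoint minus $(1,1)$ belongs to $P_1$ or $P_2$, and $\langle b,(1,1)\rangle\ge1$. So if $x_1+x_2<1$, then $\varphi_b$ decreases at rate at least 1 in a coordinate direction. Hence $\tau_A\ge1$, and in particular $d(0;\partial F(0))\ge1$.

On the other hand, $\varphi_{(1,0)}(x)=2x_1-x_2$ and $\varphi_{(0,1)}(x)=2x_2-x_1$ are never both negative on the triangle. Thus no $x$ satisfies $F(x)\prec_lF(0)$, and $|\nabla F|(0)=0$.

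*Remark 1* Example 1 refutes the left inequality in (1). In its proof in [8], a point $z\in F(x)$ is selected for each nearby $u$ and is then treated as independent of $u$. The right inequality is not affected. By that inequality and the example, the condition $\tau_A>0$ is strictly weaker than the slope condition of [8, Theorem 5].

## 4 A criterion for error bounds and its best constant

**Theorem 1** *Suppose that $\tau_A>0$. Then $L\ne\emptyset$. If $\nu=\min\{n,N(A)\}$ is finite, then*
$$\sigma_A\ge\tau_A/\nu .$$

The proof rests on the following way of combining descent steps for different scalarizations.

**Lemma 2** *Let $0<\rho<\tau_A$ and $x\in\operatorname{dom}F\setminus L$. Let each of $h_1,\dots,h_m$ be one of the functions $f_b$ ($b\in B$) or $g_a$ ($a\in A$). Then there is $z$ with*
$$\|z-x\|\le m\,g_A(x)/\rho,\qquad h_i(z)\le0\quad(i=1,\dots,m).$$

*Proof* Put $\gamma:=g_A(x)>0$, and let $u_i$ be given by Lemma 1 for $h_i$, $x$ and $\rho$. By Proposition 1, $d(0;\partial F(u_i))\le\rho$, so $u_i\in L$. Let $r_i:=\|u_i-x\|>0$. Since $h_i\le g_A$, we have
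$$h_i(u_i)\le\gamma-\rho r_i,\qquad h_i(u_j)\le0\quad\text{for all }i,j.$$
Set $H:=(\sum_j1/r_j)^{-1}$ and $u:=\sum_j(H/r_j)u_j$. Then $\|u-x\|\le mH$. Convexity gives $h_i(u)\le0$ and
$$h_i(u)\le(H/r_i)(\gamma-\rho r_i)\le\gamma-\rho H .$$
If $\rho H\le\gamma$, take $z=u$. Otherwise take $z=x+t(u-x)$ with $t=\gamma/(\rho H)$. Then $\|z-x\|\le m\gamma/\rho$ and $h_i(z)\le(1-t)\gamma+t(\gamma-\rho H)=0$. □

*Proof of Theorem 1* Fix $0<\rho<\tau_A$. Lemma 1, applied to any $f_b$, gives a point of $L$. Let $x\in\operatorname{dom}F\setminus L$.

Suppose that $A\subseteq\operatorname{conv}\{a_1,\dots,a_N\}+K$ with $a_j\in A$. Then $\alpha(b)=\min_j\langle b,a_j\rangle$ on $B$, so $g_A=\max_jg_{a_j}$. Lemma 2 yields $d(x;L)\le Ng_A(x)/\rho$.

Suppose that $n<\infty$. Consider the ball $x+(ng_A(x)/\rho)\mathbb B$ and the sets $[f_b\le0]$, $b\in B$. Any $n+1$ of the latter sets intersect, because they contain $L$. Any $n$ of them have a common point in the ball, by Lemma 2. Helly's theorem gives $d(x;L)\le ng_A(x)/\rho$.

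It remains to let $\rho\to\tau_A$. □

If $\nu$ is infinite, an error bound still holds on bounded sets.

**Proposition 2** *Suppose that $\tau_A>0$. Then $\sigma_A\ge\tau_A$, or there is $u$ with $g_A(u)<0$. In both cases, $d(x;L)/g_A(x)$ is bounded on bounded subsets of $\operatorname{dom}F\setminus L$.*

*Proof* Assume that some $f_b$ is nonnegative on $L$. For $x\in\operatorname{dom}F$ and $0<\rho<\tau_A$, Lemma 1 gives $u\in L$ with $\rho\|u-x\|\le f_b(x)\le g_A(x)$. Hence $\sigma_A\ge\tau_A$.

Otherwise the relatively weak* open sets $\{b\mid f_b(v)<0\}$, $v\in L$, cover $B$. Take a finite subcover, and let $u$ be the average of the corresponding points. Then $f_b(u)<0$ for all $b$, so $g_A(u)<0$. As in Robinson [12], convexity on $[x,u]$ gives $d(x;L)\le\|x-u\|\,g_A(x)/|g_A(u)|$ for $x\notin L$. □

We turn to sharpness. For fixed $X$, $Y$ and $K$, let
$$c(A):=\inf\{\sigma_A/\tau_A\mid F\text{ is admissible and }0<\tau_A<\infty\}.$$

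**Theorem 2**

*(i) If $\nu<\infty$, then $1/\nu\le c(A)\le1/(\xi\nu)$.*

*(ii) If $\dim Y\ge2$, then for every positive integer $N$,*
$$\inf\{c(A)\mid N(A)=N\}=\frac1{\min\{n,N\}}.$$

*(iii) If $n=N(A)=\infty$, there is an admissible map with $\tau_A\ge1$ and $\sigma_A=0$.*

Two lemmas precede the proof. We call $b_1,\dots,b_m\in B$ *separated* if their sets of minimizers on $A$ are pairwise disjoint.

**Lemma 3** *For every positive integer $m\le N(A)$ there are $m$ separated elements of $B$.*

*Proof* For $\epsilon>0$, let $O_\epsilon$ consist of those $b\in B$ whose set of minimizers on $A$ has diameter less than $\epsilon$. Since $A$ is compact, $O_\epsilon$ is open in $B$ for the norm topology.

We show that it is dense. By compactness, there are $c_1,\dots,c_l\in B$ such that any two points of $A$ at distance at least $\epsilon$ are distinguished by some $c_j$. Given $b\in B$, the concave function $t\mapsto\alpha(b+\sum_jt_jc_j)$ is differentiable at some arbitrarily small $t\in(0,\infty)^l$. For every minimizer $a$ of $b+\sum_jt_jc_j$, the vector $(\langle c_j,a\rangle)_j$ equals the gradient at $t$. Hence $(b+\sum_jt_jc_j)/(1+\sum_jt_j)\in O_\epsilon$.

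By Baire's theorem, the elements with a unique minimizer are dense in $B$. Suppose that only $p<m$ points $a_1,\dots,a_p$ occur as such minimizers, and let $P$ be their convex hull. By continuity, $\alpha(b)=\min_j\langle b,a_j\rangle$ on $B$. For $a\in A$, the minimax theorem gives
$$\min_{y\in P}\Delta(y-a)=\max_{b\in B}(\alpha(b)-\langle b,a\rangle)\le0 .$$
Thus $A\subseteq P+K$, contrary to $p<N(A)$. □

Let $b_1,\dots,b_m$ be separated. By compactness, for all small $\eta>0$ the sets
$$S_i:=\{a\in A\mid\langle b_i,a-\eta e\rangle<\alpha(b_i)\}$$
are pairwise disjoint. The compact sets $A_i:=A\setminus\bigcup_{j\ne i}S_j$ then cover $A$. Define
$$P_i:=\overline{\operatorname{conv}}\big(A\cup(A_i-\eta e)\big),\qquad\pi_i(b):=\min_{y\in P_i}\langle b,y\rangle-\alpha(b).\tag{2}$$
For all $b\in B$ we have
$$-\eta\langle b,e\rangle\le\pi_i(b)\le0,\qquad\min_i\pi_i(b)\le-\eta,\qquad\pi_i(b_j)=0\ \ (j\ne i).\tag{3}$$
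The second relation holds because a minimizer of $b$ lies in some $A_i$, and the third because $A_i\cap S_j=\emptyset$. So every scalarization is improved by some $P_i$, but $b_j$ is improved only by $P_j$.

**Lemma 4** *Let $b_1,\dots,b_m$ be separated, with $m\le n$. Let $k\in Y$ satisfy $|\langle b,k\rangle|\le1$ on $B$ and $\langle b_i,k\rangle>0$ for all $i$. Then*
$$c(A)\le1/q,\qquad\text{where } q:=\sum_{i=1}^m\frac{\langle b_i,k\rangle}{\langle b_i,e\rangle}.$$

*Proof* Fix $\epsilon\in(0,1)$. Take $\eta$ and $P_1,\dots,P_m$ as in (2), and put $P_0:=C+\epsilon\eta k$. Choose linearly independent $u_1,\dots,u_m\in X$ of norm $\eta$, so close to each other that
$$\Big\|\sum_is_iu_i\Big\|\ge(1-\epsilon)\eta\sum_is_i\qquad\text{for all }s_i\ge0 .$$
For $s_0,\dots,s_m\ge0$ with sum 1 and $x=\sum_{i\ge1}s_iu_i$, put $F(x):=\sum_{i\ge0}s_iP_i$. Let $F$ be empty-valued elsewhere. Its graph is compact and convex, and
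$$f_b(x)=s_0\epsilon\eta\langle b,k\rangle+\sum_{i\ge1}s_i\pi_i(b).$$
In particular, $0<g_A(0)\le\epsilon\eta$. As $f_b$ is affine on its domain, $\tau_A<\infty$.

If $x\in\operatorname{dom}F\setminus L$, then $s_0>0$. For each $b$, (3) gives an index $i$ with
$$f_b(x+tu_i)\le f_b(x)-t(1-\epsilon)\eta\qquad(0<t<s_0).$$
Hence $\tau_A\ge1-\epsilon$.

If $x\in L$, then $f_{b_i}(x)\le0$ and (3) give $s_i\langle b_i,e\rangle\ge s_0\epsilon\langle b_i,k\rangle$ for $i\ge1$. It follows that $1-s_0\ge s_0\epsilon q$, so
$$\|x\|\ge(1-\epsilon)\eta\,\frac{\epsilon q}{1+\epsilon q}.$$
Estimating $\sigma_A$ at the origin, we obtain $\sigma_A/\tau_A\le(1+\epsilon q)/((1-\epsilon)^2q)$. Now let $\epsilon\to0$. □

*Proof of Theorem 2* (i) The lower bound is Theorem 1. Lemmas 3 and 4, with $m=\nu$ and $k=e/\Delta(e)$, give $c(A)\le\Delta(e)/\nu$. Take the infimum over $e$.

(ii) Let $\epsilon>0$. There is $k\in\mathbb B$ with $e-(1+\epsilon)k\notin K$. Hence some $b\in B$ satisfies
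$$(1+\epsilon)\langle b,k\rangle>\langle b,e\rangle .$$
The set $B$ is convex and separates points, and $\dim Y\ge2$. So the same inequality holds for some $b'\in B$ that is linearly independent of $b$.

For $j=1,\dots,N$, put $t_j:=j/N$ and $b_j:=(1-t_j)b+t_jb'$. Choose $a_j\in Y$ with $\langle b,a_j\rangle=t_j^2$ and $\langle b',a_j\rangle=t_j^2-2t_j$. Then
$$\langle b_i,a_j\rangle=(t_j-t_i)^2-t_i^2 .$$
Thus $a_i$ is the only minimizer of $b_i$ on $A:=\{a_1,\dots,a_N\}$, and $N(A)=N$. Lemma 4, applied to $b_1,\dots,b_\nu$, gives $c(A)\le(1+\epsilon)/\nu$. Together with (i), this proves (ii).

(iii) Every infinite-dimensional Banach space contains a normalized basic sequence. So there is a biorthogonal system $(z_{m,i},z^*_{m,i})$ in $X\times X^*$, indexed by $m\ge1$ and $0\le i\le m$, with $\|z_{m,i}\|=1$ and $\|z_{m,i}^*\|\le\kappa$ for some $\kappa$.

For each $m$, take separated $b_{m,1},\dots,b_{m,m}$ and the sets $P_{m,1},\dots,P_{m,m}$ from (2), with $\eta=\eta_m\le1/m$. Put $P_{m,0}:=C+(\eta_m/m)e$ and
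$$v_{m,0}:=(m+1)z_{m,0},\qquad v_{m,i}:=v_{m,0}+\tfrac12\eta_m(z_{m,1}+z_{m,i})\quad(1\le i\le m).$$
For fixed $m$, these vectors form a basis of $\operatorname{span}\{z_{m,0},\dots,z_{m,m}\}$. Let $s_{m,0},\dots,s_{m,m}$ be the dual basis in the span of $z_{m,0}^*,\dots,z_{m,m}^*$. On $D:=\overline{\operatorname{conv}}\{v_{m,i}\}$, the functionals $s_{m,i}$ are nonnegative and their total sum is at most 1.

For $x\in D$, define
$$F_l(x):=\Big(1-\sum_{m\le l}\sum_is_{m,i}(x)\Big)C+\sum_{m\le l}\sum_is_{m,i}(x)P_{m,i}.$$
These maps are affine, uniformly bounded and Hausdorff continuous, with compact convex values. The Hausdorff distance from $P_{m,i}$ to $C$ is at most $\|e\|/m$. Hence $F_l$ converges uniformly to a map $F$ with the same properties. With empty values outside $D$, this map is admissible, and
$$f_b(x)=\sum_{m,i}s_{m,i}(x)\Big(\min_{y\in P_{m,i}}\langle b,y\rangle-\alpha(b)\Big).$$

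Let $x\in D\setminus L$. Then $s_{m,0}(x)>0$ for some $m$. Approximating $x$ by finite convex combinations shows that $x+t(v_{m,i}-v_{m,0})\in D$ for $0<t<s_{m,0}(x)$. This step has length at most $t\eta_m$. By (3), for each $b$ and a suitable $i$, it lowers $f_b$ by at least $t\eta_m$. Thus $\tau_A\ge1$.

Now fix $m$ and $x\in L$, and write
$$s_i:=s_{m,i}(x),\quad s:=\sum_{i\ge1}s_i,\quad w:=1-s_0-s,\quad d:=\|x-v_{m,0}\|.$$
Applying $z_{m,0}^*$ and $z^*_{m,1}$ to $x-v_{m,0}$, we get
$$(m+1)w\le\kappa d,\qquad\eta_ms\le2\kappa d .$$
The other blocks have total weight at most $w$. So $f_{b_{m,i}}(x)\le0$ and (3) give $s_0\eta_m/m\le s_i\eta_m+w$ for $i\ge1$. Summation yields $s_0\eta_m\le s\eta_m+mw$, and therefore
$$\eta_m=(s_0+s+w)\eta_m\le2s\eta_m+(m+1)w\le5\kappa d .$$
Since $g_A(v_{m,0})=\Delta(e)\eta_m/m$, we obtain $\sigma_A\le5\kappa\Delta(e)/m$ for all $m$. □

*Remark 2* (a) If $\dim Y\ge2$, no positive constant depending only on $Y$ and $K$ can replace $1/\nu$. For the Euclidean plane with $K=\mathbb R^2_+$ we have $\xi=1/\sqrt2$, so the estimate $\sigma_A\ge\xi\tau_A$ already fails for $n=2$.

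(b) For $Y=\mathbb R^p$ with the maximum norm and $K=\mathbb R^p_+$ we have $\xi=1$. In this case $c(A)=1/\nu$ for every $A$ with $\nu<\infty$.

## 5 Localization of the criterion and the critical radius

For a scalar convex function, it is enough to bound the norms of subgradients from below within an arbitrarily small distance of the level set. To study the corresponding question for $F$, assume that $L\ne\emptyset$ and put, for $0<r<\infty$,
$$\tau_A(r):=\inf\{d(0;\partial F(x))\mid0<d(x;L)<r\}.$$

For $b\in B$, let $\beta(b):=\max\{t>0\mid b/t\in B\}$. Then $1\le\beta(b)\le\langle b,e\rangle$, and $\beta$ is u.s.c. because $B$ is closed.

**Definition 3** Let
$$\omega_n(A):=\sup\frac{\alpha(\bar b)-\sum_i\lambda_i\alpha(b_i)}{\beta(\bar b)},$$
where the supremum is over all finite convex combinations $\bar b=\sum_i\lambda_ib_i$ of at most $n$ elements of $B$.

For such a combination, the concavity of $b\mapsto\varphi_b(x)$ gives
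$$\sum_i\lambda_if_{b_i}\le f_{\bar b}+\omega_n(A)\beta(\bar b)\quad\text{on }\operatorname{dom}F.\tag{4}$$
We have $0\le\omega_n(A)\le\operatorname{diam}A$. If $\nu=1$, then $\omega_n(A)=0$. If $\nu\ge2$, the average of two separated elements shows that $\omega_n(A)>0$.

*Example 2* Let $Y=\mathbb R^p$ be Euclidean, $K=\mathbb R^p_+$ and $n\ge p$. Then $\beta(b)$ is the sum of the coordinates of $b$. Let $a^0$ be the ideal point of $A$, given by $a^0_i=\min_{a\in A}a_i$. We have $\alpha(b)\ge\langle b,a^0\rangle$ on $B$, with equality at the coordinate vectors. Hence $\omega_n(A)$ is the maximum of $\alpha(b)-\langle b,a^0\rangle$ on the standard simplex. By the minimax theorem,
$$\omega_n(A)=\min_{y\in\operatorname{conv}A}\|y-a^0\|_\infty .$$

**Theorem 3** *Suppose that $L\ne\emptyset$ and $r\tau_A(r)>\omega_n(A)$. Then $\tau_A=\tau_A(r)$. In particular, $\sigma_A\ge\tau_A(r)/\nu$ if $\nu<\infty$.*

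The proof uses two lemmas. In the first, Helly's theorem alone would lead to $\omega_{n+1}(A)$, and a fixed point argument is needed to reach $\omega_n(A)$.

**Lemma 5** *Let $x^*\in\partial g_A(x_0)$ and $\gamma>\omega_n(A)$. Then there is $b\in B$ such that*
$$\varphi_b(x)\ge\varphi_b(x_0)+\langle x^*,x-x_0\rangle-\gamma\beta(b)\qquad\forall x\in X .$$

*Proof* Put $h_b(x):=f_b(x)-g_A(x_0)-\langle x^*,x-x_0\rangle$. Then $h_b(x_0)\le0$ for all $b$, and $\max_bh_b\ge0$ on $X$.

Suppose that the assertion fails. Then for every $b\in B$ some $x$ satisfies
$$h_b(x)<h_b(x_0)-\gamma\beta(b).\tag{5}$$
Let $\epsilon:=\gamma-\omega_n(A)$. If $b=\sum_i\lambda_ib_i$ is a convex combination with at most $n$ nonzero weights, then (4) and (5) imply
$$\sum_i\lambda_ih_{b_i}(x)<-\epsilon.\tag{6}$$

*The case $n=\infty$.* Take an $\epsilon$-net $a_1,\dots,a_m$ in $A$, so that $g_A\le\max_ig_{a_i}+\epsilon$. The minimax theorem gives convex weights $\lambda_i$ such that
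$$\sum_i\lambda_ig_{a_i}(x)\ge g_A(x_0)+\langle x^*,x-x_0\rangle-\epsilon\qquad\forall x\in\operatorname{dom}F .$$
Apply Proposition 1(i) and the minimax theorem on $\operatorname{dom}F\times B^m$. We obtain $b_1,\dots,b_m\in B$ such that this inequality holds with $\varphi_{b_i}-\langle b_i,a_i\rangle$ in place of $g_{a_i}$. Since $\langle b_i,a_i\rangle\ge\alpha(b_i)$, it follows that $\sum_i\lambda_ih_{b_i}\ge-\epsilon$ on $\operatorname{dom}F$, contrary to (6).

*The case $n<\infty$.* Put $U_b:=[h_b<0]$. Any $n$ of these sets intersect, by (6) and the minimax theorem.

We claim that some $n+1$ of them, say $U_{b_0},\dots,U_{b_n}$, do not. This is a standard reduction in semi-infinite programming, cf. [2]. Otherwise, the compactness of $B^{n+1}$ gives $\epsilon'>0$ and a finite set $M\subseteq\operatorname{dom}F$ such that any $n+1$ of the sets $[h_b\le-\epsilon']$ share a point of $M$. Helly's theorem in $\operatorname{conv}M$ then contradicts $\max_bh_b\ge0$.

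Since $h_{b_i}(x_0)\le0$, the convex cones $Q_i:=\bigcup_{t>0}t(U_{b_i}-x_0)$ have no common point either. Choose
$$w_j\in\bigcap_{i\ne j}(U_{b_i}-x_0),\qquad j=0,\dots,n.$$
If $h_{b_j}(x_0)<0$, then $w_j$ would lie in all the cones. Thus $h_{b_j}(x_0)=0$ and $0\notin Q_j$ for all $j$.

Consider a relation $\sum_j\mu_jw_j=0$ in which $I:=\{j\mid\mu_j>0\}$ is nonempty. Suppose that $I\ne\{0,\dots,n\}$, and put
$$w:=\sum_{j\in I}\mu_jw_j=\sum_{j\notin I}|\mu_j|w_j .$$
The first sum lies in $Q_i$ for $i\notin I$, so $w\ne0$. The second sum is therefore nontrivial and lies in $Q_i$ for $i\in I$, a contradiction.

So in every nontrivial linear relation among $w_0,\dots,w_n$, all coefficients are nonzero and have the same sign. As $\dim X=n$, these vectors are the vertices of a simplex with $0$ in its interior. It follows that $x_0\in\operatorname{int}\operatorname{dom}F$. It also follows that each $w\ne0$ is a nonnegative combination of $n$ of the $w_j$, and hence lies in some $Q_i$.

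The directional derivatives $p_i:=h_{b_i}'(x_0;\cdot)$ are thus finite and continuous. Since $Q_i=[p_i<0]$, we have
$$\min_ip_i(w)<0\le\max_ip_i(w)\qquad\forall w\ne0.\tag{7}$$

Let $\Lambda$ be the standard simplex in $\mathbb R^{n+1}$ and $b(\lambda):=\sum_i\lambda_ib_i$. For fixed $\lambda$, the points $x$ satisfying (5) with $b=b(\lambda)$ form a nonempty convex set. For fixed $x$, the corresponding $\lambda$ form a relatively open set. As in Browder [4], a partition of unity gives a continuous map $\lambda\mapsto x(\lambda)$ satisfying (5) with $b=b(\lambda)$. In particular, $x(\lambda)\ne x_0$.

Put $q_i(\lambda):=p_i(x(\lambda)-x_0)$. By Brouwer's theorem, some $\lambda\in\Lambda$ is the Euclidean projection of $\lambda+q(\lambda)$ onto $\Lambda$. For this $\lambda$,
$$\sum_i\lambda_iq_i(\lambda)=\max_iq_i(\lambda)\ge0 .$$
By (7), the numbers $q_i(\lambda)$ are not all equal, so some $\lambda_i$ vanishes. Then (6) applies and gives
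$$\sum_i\lambda_iq_i(\lambda)\le\sum_i\lambda_ih_{b_i}(x(\lambda))<0,$$
a contradiction. □

For a function $h$ that is finite on $L$ and bounded below on $X$, let $\operatorname{gap}h:=\inf_Lh-\inf_Xh$.

**Lemma 6** *Let such a function $h$ be convex and l.s.c. Suppose that $d(0;\partial h(x))\ge\eta>0$ whenever $0<d(x;L)<r$. Then $\operatorname{gap}h\notin(0,\eta r)$. If $\operatorname{gap}h=0$, all minimizers of $h$ belong to $L$.*

*Proof* Suppose that $\delta:=\operatorname{gap}h\in(0,\eta r)$. Choose $v$ with $h(v)<\inf_Lh$. Then choose $\rho\in(0,\eta)$ and $t\in(0,1)$ with
$$t\,d(v;L)+\delta/\rho<r .$$
For a suitable $u\in L$, the point $x:=(1-t)u+tv$ satisfies $h(x)<\inf_Lh$. Also $d(x;L)\le t\,d(v;L)$ by convexity. Lemma 1 gives $z$ with $h(z)\le h(x)$, $\|z-x\|\le\delta/\rho$ and $d(0;\partial h(z))\le\rho$. Then $0<d(z;L)<r$, a contradiction.

Now let $\operatorname{gap}h=0$, and suppose that $v\notin L$ is a minimizer. Then $d(v;L)\ge r$. Take $u\in L$ with $h(u)<h(v)+\eta r/4$, and $x\in[u,v]$ with $d(x;L)=r/2$. Lemma 1 with $\rho=\eta/2$ gives $z$ with $\|z-x\|<r/2$ and $d(0;\partial h(z))\le\eta/2$, again a contradiction. □

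*Proof of Theorem 3* Clearly $\tau_A\le\tau_A(r)$. It suffices to prove $\tau_A\ge\theta$ for each finite $\theta\le\tau_A(r)$ with $r\theta>\omega_n(A)$. Choose $\gamma$ and $\epsilon>0$ with
$$\omega_n(A)<\gamma<(\theta-\epsilon)r .$$
Lemma 1, applied to $g_A$ at a point of $L$, gives $x_0\in L$ and $x^*\in\partial g_A(x_0)$ with $\|x^*\|\le\epsilon$. Take $b$ from Lemma 5 and put
$$b_0:=b/\beta(b)\in B,\qquad x_0^*:=x^*/\beta(b).$$
Then $h_0:=\varphi_{b_0}-x_0^*$ is bounded below and $\operatorname{gap}h_0\le\gamma$. Lemma 6 with $\eta=\theta-\epsilon$ yields $\operatorname{gap}h_0=0$.

Let $b_1\in B$ and $x_1^*\in\partial\varphi_{b_1}(x_1)$ with $\|x_1^*\|<\theta$. By Proposition 1(ii), we must show that $x_1\in L$. For $t\in[0,1]$, put
$$h_t:=\varphi_{(1-t)b_0+tb_1}-(1-t)x_0^*-tx_1^* .$$
The point $x_1$ minimizes $h_1$, and $h_t\ge(1-t)h_0+th_1$. So each $h_t$ is bounded below.

The functions $t\mapsto\inf_Xh_t$ and $t\mapsto\inf_Lh_t$ are finite, and each is an infimum of affine functions of $t$. They are therefore concave and u.s.c., hence continuous on $[0,1]$.

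Lemma 6 applies to all $h_t$ with $\eta=\theta-\max\{\|x_0^*\|,\|x_1^*\|\}>0$. The continuous function $\operatorname{gap}h_t$ starts at $0$ and avoids $(0,\eta r)$. Hence $\operatorname{gap}h_1=0$, and so $x_1\in L$. □

The threshold in Theorem 3 cannot be lowered for any $X$, $Y$, $K$ or $A$.

**Theorem 4** *Let $r,\theta>0$ satisfy $r\theta<\omega_n(A)$. Let $\chi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$. Then there are a map $F$ with compact convex graph and a unit vector $v\in X$ such that*
$$L=\{0\},\qquad\tau_A(r)\ge\theta,\qquad g_A(tv)\le\chi(t)\quad(0\le t\le r).$$

*Proof* Choose $\rho>\theta$ with $r\rho<\omega_n(A)$. There is a convex combination $\bar b=\sum_{i=1}^m\lambda_ib_i$ in $B$, with $2\le m\le n$ and all $\lambda_i>0$, such that
$$J:=\alpha(\bar b)-\sum_i\lambda_i\alpha(b_i)>r\rho\beta(\bar b).$$
Take $t_0>\beta(\bar b)$ with $J>r\rho t_0$. The segment $[0,\bar b/t_0]$ does not meet $B$. Weak* separation gives $k\in Y$ with $\langle b,k\rangle\ge1$ on $B$ and $\langle\bar b,k\rangle<t_0$. Let $\psi$ be a positive multiple of $\chi$, so small that
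$$\Delta(k)\psi\le\chi,\qquad\psi(r)\le1,\qquad J>r\rho\langle\bar b,k\rangle+\psi(r).\tag{8}$$
Let $M_0$ be a Lipschitz constant of $\psi$ on $[0,r]$, and put $M:=\rho\Delta(k)+M_0\rho/\theta$.

Take an $m$-dimensional subspace $X_0\subseteq X$, a unit vector $v\in X_0$, and $v^*\in X^*$ with $\|v^*\|=\langle v^*,v\rangle=1$. Let $\ell=(\ell_1,\dots,\ell_m)$ be a linear map from $X_0$ onto $\{z\in\mathbb R^m\mid\sum_i\lambda_iz_i=0\}$ with kernel $\mathbb Rv$. For each $j$ there is a unique $d_j\in X_0$ with
$$\langle v^*,d_j\rangle=1,\qquad\ell_i(d_j)=-M\quad(i\ne j).$$
If $\ell$ is multiplied by a factor tending to infinity, then $d_j\to v$. So we may assume that $\|d_j\|\le\rho/\theta$ for all $j$.

Let $\operatorname{gr}F$ consist of the pairs $(x,y)\in X_0\times Y$ such that $\|x\|\le r$,
$$y=c+sk\quad\text{for some }c\in C\text{ and }-\rho\langle v^*,x\rangle\le s\le1,$$
and
$$\zeta_i(x,y):=\langle b_i,y\rangle-\alpha(b_i)-\ell_i(x)-\psi(\|x\|)\ge0\qquad(i=1,\dots,m).$$
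This set is compact and convex. On $\operatorname{dom}F$ we have
$$g_A(x)\ge\sum_i\lambda_if_{b_i}(x)\ge\psi(\|x\|).$$
For $0\le t\le r$, the set $F(tv)$ contains $C+\psi(t)k$, so $g_A(tv)\le\Delta(k)\psi(t)\le\chi(t)$. In particular, $L=\{0\}$.

Let $(x,y)\in\operatorname{gr}F$ with $\|x\|<r$. By (8),
$$\sum_i\lambda_i\zeta_i(x,y)\ge J-r\rho\langle\bar b,k\rangle-\psi(r)>0 .$$
Thus $\zeta_j(x,y)>0$ for some $j$. We claim that $(x+td_j,\,y-t\rho k)\in\operatorname{gr}F$ for small $t>0$. The norm constraint and the constraints on $s$ are preserved, and $\zeta_j$ stays positive. For $i\ne j$, the change in $\zeta_i$ is at least
$$t\big(-\rho\Delta(k)+M-M_0\rho/\theta\big)=0,$$
which proves the claim.

Consequently, if $b\in B$ and $x^*\in D^*F(x,y)(b)$, then $\langle x^*,d_j\rangle\le-\rho\langle b,k\rangle\le-\rho$. This gives $\|x^*\|\ge\theta$, and so $\tau_A(r)\ge\theta$. □

*Remark 3* (a) With $\chi(t)=\int_0^te^{-1/s}\,ds$, the map in Theorem 4 has no local Hölder error bound of any order at $0$. Thus a positive bound on an arbitrarily thin neighborhood of $L$ guarantees an error bound for all admissible maps precisely when $\nu=1$. This is the case when $\dim X=1$ or $A$ has a least element.

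(b) Theorems 3 and 4 do not decide the borderline case $r\theta=\omega_n(A)$. When $\xi<1$, Theorem 2 determines $c(A)$ for an individual set $A$ only up to the factor $1/\xi$.
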